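# Causal Survival Learning on a Waiting List: Minimax Rates and the Price of Serving in Order

Claude

*Autonomous unpublished manuscript*

## Abstract

Double machine learning can estimate a heterogeneous log hazard ratio under staggered adoption at the root-$n$ rate when adoption times are independent across patients and satisfy overlap. In the motivating case of organ transplantation, timing is random because donors arrive at random. We show that this randomness cannot replace those two conditions.

We study one waiting list over a fixed period, with Poisson listings at rate $n$, Poisson donors at a proportionally smaller rate, bounded hazards, and a pilot estimate of the untreated hazard with $L^2$ error $\rho$. Under first-come-first-served allocation, the minimax error has order $n^{-1/2}+\min(\rho,n^{-1/4})$ in the Cox model when the list is in steady state under the pilot. It has order $n^{-1/2}+\min(\rho,n^{-1/6})$ when the untreated hazard may also vary arbitrarily with the listing date. The assignment mechanism is known exactly in both cases.

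Letting each organ go to any of the first $K$ patients adds $K^{-1/2}$ to each minimum. The resulting lower bounds hold for every adaptive allocation rule, and they are attained when $K\le\max(n^{2/3},\rho^{-4})$.

## 1 Introduction

A candidate for a heart transplant spends some time waiting and, if an organ arrives soon enough, some time treated. Since the Stanford Heart Transplant study (Crowley and Hu 1977), the benefit of transplantation has been estimated by comparing treated and waiting patients at the same time since listing. The usual justification is that the arrival of a donor is a matter of chance.

*Time-Varying Causal Survival Learning* (Anonymous, n.d.) develops this argument into a double machine learning (DML) method, TV-CSL. Its stated error is $n^{-1/2}$ plus the product of the errors of a treatment model and an outcome model. An outcome model with error $n^{-1/4}$ is then enough for root-$n$ estimation. The analysis treats patients as independent and assumes overlap in their waiting times.

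However, patients on a list compete for the same organs. One delay affects everyone behind it, and on a long list the delays largely average out. The natural improvement of the TV-CSL guarantee would therefore derive it from the randomness of donors, without assuming independence or overlap. We determine how much of the guarantee survives.

We make two contributions. First, we prove lower bounds for all estimators and all allocation rules that choose among the first $K$ patients. The $n^{-1/6}$ bound requires a fixed hazard to imitate the effect of a random, adaptively controlled queue, which we achieve with a prior that varies on many scales. Second, we construct estimators that attain the bounds for first-come-first-served allocation and, more generally, for $K\le\max(n^{2/3},\rho^{-4})$. In the first-come-first-served case, one can do no better in order than the better of two estimators: one that trusts the outcome model and one that ignores it.

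### Literature Review

TV-CSL builds on Gao and Hastie (2021). The strongest guarantee we know for it is in the later version by Meng and Bojinov (2026). They center treatment at an event-time propensity and obtain the error $n^{-1/2}+r_a(r_a+r_\nu)$, where $r_a$ and $r_\nu$ are the two nuisance errors. They also assume independent patients and overlap, so our bounds do not contradict theirs.

We describe the pilot by its error alone, following Balakrishnan, Kennedy, and Wasserman (2023). Sharp bounds in that framework, such as those of Jin and Syrgkanis (2025) and Gu (2026), concern independent observations. So do the slow rates under limited overlap in Khan and Tamer (2010).

On waiting lists, de Chaisemartin and Behaghel (2020) study randomized ranks, and Agarwal, Hodgson, and Somaini (2025) use variation in organ offers as an instrument. The closest work is Lee et al. (2026). They randomize applicants among priority queues and recover the usual root-$n$ variance for an outcome that depends on final treatment status. We know of no earlier minimax rates for a hazard ratio when the order of the list must be respected.

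Several of our tools have precedents. The $n^{-1/2}$ fluctuation of waiting times is familiar for overloaded queues (Liu and Whitt 2014). The integration by parts in our lower bound is the one behind the van Trees inequality (Gill and Levit 1995). Algorithm 3 uses centered supply shocks as instruments, as in Borusyak and Hull (2023). We use martingales in calendar time, as Sellke and Siegmund (1983) do for staggered entry.

Section 2 sets up the model, Section 3 gives the lower bounds, Section 4 gives the estimators, and Section 5 concludes. All proofs are in the Appendix.

## 2 Problem Set Up

### Notation and data

Calendar time $s$ runs over $[0,H]$, with $H>1$ fixed. Patient $i$ is listed at date $E_i$ with covariates $X_i\in\mathbb R^p$. Her *age* is the time $t=s-E_i$ since listing. Let $Y_i(s)$ indicate that she is listed and alive just before $s$, let $W_i(s)$ indicate a transplant before $s$, and let $N_i$ count her death. We observe all listings, covariates, donors, transplants and deaths up to time $H$.

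**Assumption 1 (Arrivals).** Listings form a Poisson process of rate $n$ on $[0,H]$. The covariates are i.i.d., independent of the dates, and bounded. Their first coordinate is 1, and $\mathbb E XX^\top$ is nonsingular. Donors form an independent Poisson process $D$ on $(1,H]$ with known rate $\nu=\mu n$, where $0<\mu<1$ is fixed.

**Assumption 2 (Hazard).** Given the past, $N_i$ has intensity
$$
Y_i(s)\,h_0(s-E_i\mid E_i,X_i)\exp\{W_i(s)\beta^\top X_i\},\qquad \|\beta\|\le1. \tag{1}
$$
Deaths are driven by independent randomness for each patient. We write $M_i$ for $N_i$ minus its compensator.

**Assumption 3 ($K$-rule).** Each organ goes at once to one of the $K$ longest-waiting living, untreated patients. It is lost only if nobody is waiting. The choice may depend on the observed past and on independent random numbers.

The only 1-rule is first-come-first-served (FCFS). Under FCFS, the date at which a patient would be offered an organ depends only on the donors and on the patients listed before her. Adoption is therefore unconfounded given her listing date. Model (1) also satisfies no anticipation and invariance to history. The conditions of TV-CSL that fail are independence across patients and overlap.

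### Hazard classes and risk

Fix a pilot $\hat h(t\mid x)=\hat\lambda(t)e^{\hat\eta(x)}$, defined for all $t\ge0$, with $\log\hat\lambda$ and $\hat\eta$ bounded. Define
$$
\|f\|_2^2=\mathbb E\int_0^H\!\!\int_0^{H-e}f(t,e,X)^2\,dt\,de .
$$
For $0\le\rho\le1$ we consider two classes.

- The **general class** $\mathcal G(\rho)$ contains all $(\beta,h_0)$ with $\|\beta\|\le1$, $\sup|\log(h_0/\hat h)|\le1$ and $\|\log(h_0/\hat h)\|_2\le\rho$.
- The **Cox class** $\mathcal C(\rho)\subset\mathcal G(\rho)$ also requires $h_0(t\mid e,x)=\lambda(t)e^{\eta_0(x)}$.

We say that the list is in *steady state* if
$$
\mu=\mathbb E\exp\Big\{-\int_0^1\hat h(t\mid X)\,dt\Big\}.
$$
Under the pilot, supply then equals the flow of patients who survive a wait of length one.

For a class $\mathcal M$, let $r_K(\mathcal M)$ be the infimum of those $r$ for which some $K$-rule and some estimator satisfy
$$
\sup_{\mathcal M}\mathbb P(\|\hat\beta-\beta\|>r)\le\tfrac14 .
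$$
Constants $c,C>0$ do not depend on $n$, $K$ or $\rho$. All statements are for sufficiently large $n$.

## 3 Limits on Every Estimator

**Proposition 1 (Lower Bounds).** *Under Assumptions 1–3, let $1\le K\le n$ and $0\le\rho\le1$.*

*(a) For every fixed $\mu\in(0,1)$,*
$$r_K(\mathcal G(\rho))\ge c\big[n^{-1/2}+\min\{\rho,\ n^{-1/6},\ K^{-1/2}\}\big].$$

*(b) In steady state, even if $\eta_0=\hat\eta$ is known,*
$$r_K(\mathcal C(\rho))\ge c\big[n^{-1/2}+\min\{\rho,\ n^{-1/4},\ K^{-1/2}\}\big].$$

*(c) If in (b) the function $\log(\lambda/\hat\lambda)$ must also lie in a fixed Hölder ball of order $\sigma>0$ centered at zero, the bound holds with $n^{-\sigma/(2\sigma+1)}$ added to the minimum.*

Proof: See Appendix.

The exponents have a simple interpretation. Under FCFS in steady state, waiting times vary by about $n^{-1/2}$. Only about $\sqrt n$ deaths occur at ages where both treated and untreated patients are present, which gives the error $n^{-1/4}$. A smooth baseline hazard permits a regression discontinuity comparison (Hahn, Todd, and van der Klaauw 2001). Part (c) shows that no fixed Hölder order restores the root-$n$ rate.

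In the general class, a slow change in waiting time may coincide with a change in the hazard. Over a period of length $\ell$, donor noise moves the waiting time by $\sqrt{\ell/n}$. Comparisons at that scale use $1/\ell$ independent supply shocks and about $\sqrt{n\ell}$ deaths in total. The two counts balance at $\ell=n^{-1/3}$, which gives the error $n^{-1/6}$. Part (a) shows that combining scales cannot improve on this.

## 4 Estimators That Attain the Limits

Each algorithm builds a function $U$ and returns a minimizer $\hat\beta$ of $\|U(b)\|$ over $\|b\|\le1$. Algorithms 1–3 use FCFS. A *look* is a patient together with a time interval in which we record whether she dies. For looks $j$ with weights $z_j$, set
$$
U(b)=\sum_j z_jX_j\int_{\text{look }j}e^{-W_j(s)b^\top X_j}\,dN_j(s). \tag{2}
$$
The small constants $\epsilon,\epsilon_0,\Delta_0$ and the large constant $C_*$ are chosen in the Appendix.

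**Algorithm 1 (Outcome Model Only).** Take
$$U(b)=\sum_iX_i\int W_i\{e^{-b^\top X_i}dN_i-Y_i\hat h\,ds\}.$$

**Algorithm 2 (Shared Age Band).**

1. Let $\omega(e)+e$ be the first time that someone listed at or after $e$ is transplanted, with $\omega(0)=1$. A patient who lives long enough is transplanted at age $\omega(E_i)$.
2. For each scale $\Delta=2^{-j}\Delta_0\ge n^{-1/3}$, $j\ge0$, put
$$\gamma=\Delta_0^{7/4}/(\Delta\sqrt n),\qquad I_1=[0,\epsilon\Delta],\qquad I_2=[\Delta,\Delta+\epsilon\Delta].$$
3. Call $\Delta$ *separated* if $|\omega-1|<\gamma$ on $I_1$, and either $\omega>1+2\gamma$ throughout $I_2$ or $\omega<1-2\gamma$ throughout $I_2$. Choose any separated scale, and return 0 if there is none.
4. Look at the patients listed in $I_1\cup I_2$ over the age band $(1+\gamma,1+2\gamma]$ or $(1-2\gamma,1-\gamma]$, respectively. In this band one block is treated and the other is untreated. Use (2) with weights $+1$ and $-1$ on these blocks.

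**Algorithm 3 (Gluts and Droughts).**

1. Let $L=\lceil n^{2/3}\rceil$. Divide $(1,1+\epsilon_0]$ into windows of length $3L/\nu$, discarding any remainder. Skip a window if fewer than $2L$ patients are waiting at its start $s_k$.
2. For $L<r\le2L$, look at the patient who has position $r$ at time $s_k$, over the interval $(s_k+r/\nu,\ s_k+(r+\sqrt L)/\nu]$.
3. Call the window a *glut* if $D(s_k,s_k+r/\nu]\ge r$ for all these $r$. Call it a *drought* if $D(s_k,s_k+(r+\sqrt L)/\nu]<r-C_*\sqrt L$ for all these $r$.
4. Use (2) with the known weights
$$z_k=\frac{1(\text{glut})}{\mathbb P(\text{glut})}-\frac{1(\text{drought})}{\mathbb P(\text{drought})}.$$

**Algorithm 4 (Lottery at Position $K$).**

1. At each donor arrival in $(1,1+\epsilon_0]$, enroll the patient in position $K$ and toss a fair coin. On heads she receives the organ. On tails it goes to position 1. Use FCFS at later times, or if fewer than $K$ patients are waiting.
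2. Look at each enrolled patient for the next $\gamma=\epsilon K/n$ units of time. Let $N_i^*$ indicate her death in the look, and let $\hat\Gamma_i$ be the integral of $\hat h$ over the look.
3. Put $(z_i,\vartheta_i)=(1,e^{b^\top X_i})$ on heads and $(-1,1)$ on tails. Take
$$U(b)=\sum_iz_iX_i\,\vartheta_i^{-1}\{1-(1-N_i^*)e^{\vartheta_i\hat\Gamma_i}\}.$$

### Theoretical justification

**Proposition 2 (Upper Bounds).** *Under Assumptions 1–3, for every fixed $\mu\in(0,1)$, the following bounds on $\|\hat\beta-\beta\|$ hold with probability at least $3/4$, uniformly over the stated class.*

| Algorithm | Class | Error |
|---|---|---|
| 1 | $\mathcal G(\rho)$ | $C(n^{-1/2}+\rho)$ |
| 2 | $\mathcal C(\rho)$ | $Cn^{-1/4}$ |
| 3 | $\mathcal G(\rho)$ | $Cn^{-1/6}$ |
| 4, for $n^{1/3}\le K\le\epsilon n$ | $\mathcal G(\rho)$ | $C(K^{-1/2}+\min\{K/n,\rho^2\})$ |

Proof: See Appendix.

**Corollary 1 (Minimax Rates).** *Suppose also that $1\le K\le n$ and $K\le\max(n^{2/3},\rho^{-4})$. Then*
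$$
r_K(\mathcal G(\rho))\asymp n^{-1/2}+\min\{\rho,n^{-1/6},K^{-1/2}\},
$$
*and in steady state*
$$
r_K(\mathcal C(\rho))\asymp n^{-1/2}+\min\{\rho,n^{-1/4},K^{-1/2}\}.
$$

Proof: The condition on $K$ gives $\min\{K/n,\rho^2\}\le K^{-1/2}$. Algorithm 4 is needed only for $K\ge n^{1/3}$, and it may be run with $\min(K,\lfloor\epsilon n\rfloor)$ in place of $K$. Use the best algorithm and apply Proposition 1. ∎

Consider the standard DML benchmark $\rho=n^{-1/4}$, in steady state. The corollary then covers every $K\le n$, and both rates equal $\min(n^{-1/4},K^{-1/2})$. No rule with $K\le\sqrt n$ improves on the order of the outcome-only estimator. The root-$n$ rate is attainable exactly when $K$ is of order $n$, that is, when an organ may pass over a fixed fraction of the list.

## 5 Conclusion

On a single first-come-first-served list, random donor arrivals permit consistent estimation of the hazard ratio, but a known assignment mechanism does not give the DML product rate. We have found the rates that replace it, and how far allocation must depart from the order of the list to recover root-$n$ accuracy.

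### Limitations and Future Work

The model has one list, covariates independent of the listing date, and censoring only at the end of the study. Several lists with different waiting times and a common Cox baseline can carry more information. The lower bounds are proved for the intercept of $\beta$, and the Cox lower bound needs steady state.

We do not determine the rate when $K>\max(n^{2/3},\rho^{-4})$, and we do not prove that Proposition 1(c) is sharp. The choice among the algorithms uses $\rho$. They are designed to establish rates, and we report no simulations or data analysis.

## References

Agarwal, N.; Hodgson, C.; and Somaini, P. 2025. Choices and outcomes in assignment mechanisms: The allocation of deceased donor kidneys. *Econometrica*, 93(2): 395–438.

Andersen, P. K.; Borgan, Ø.; Gill, R. D.; and Keiding, N. 1993. *Statistical Models Based on Counting Processes*. Springer.

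Anonymous. n.d. Time-varying causal survival learning. Manuscript.

Balakrishnan, S.; Kennedy, E. H.; and Wasserman, L. 2023. The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.

Borusyak, K.; and Hull, P. 2023. Nonrandom exposure to exogenous shocks. *Econometrica*, 91(6).

Crowley, J.; and Hu, M. 1977. Covariance analysis of heart transplant survival data. *Journal of the American Statistical Association*, 72(357): 27–36.

de Chaisemartin, C.; and Behaghel, L. 2020. Estimating the effect of treatments allocated by randomized waiting lists. *Econometrica*, 88(4).

Gao, Z.; and Hastie, T. 2021. Estimating heterogeneous treatment effects for general responses. arXiv:2103.04277.

Gill, R. D.; and Levit, B. Y. 1995. Applications of the van Trees inequality: A Bayesian Cramér–Rao bound. *Bernoulli*, 1: 59–79.

Gu, Y. 2026. Optimal use of a black-box learner in semiparametric estimation. arXiv:2607.21541.

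Hahn, J.; Todd, P.; and van der Klaauw, W. 2001. Identification and estimation of treatment effects with a regression-discontinuity design. *Econometrica*, 69(1).

Jin, J.; and Syrgkanis, V. 2025. Sharp structure-agnostic lower bounds for general linear functional estimation. arXiv:2512.17341.

Khan, S.; and Tamer, E. 2010. Irregular identification, support conditions, and inverse weight estimation. *Econometrica*, 78(6).

Lee, J.; Sundberg, J.; Welle, P.; and Wilder, B. 2026. Learning treatment effects during resource allocation via priority-queue randomization. arXiv:2605.25169.

Liu, Y.; and Whitt, W. 2014. Many-server heavy-traffic limit for queues with time-varying parameters. *Annals of Applied Probability*, 24(1).

Meng, X.; and Bojinov, I. 2026. Time-varying causal survival learning under staggered adoption. arXiv:2503.00730, version of November 2026.

Sellke, T.; and Siegmund, D. 1983. Sequential analysis of the proportional hazards model. *Biometrika*, 70(2).

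## Appendix A: Key Lemma for the Waiting List

All bounds below are uniform over the hazard class and the allocation rule.

**Clocks.** Let $\bar h$ bound all hazards. Give patient $i$ an independent unit-rate Poisson process on $(E_i,\infty)\times[0,\bar h]$, called her *clock*. She dies at its first point $(s,u)$ with $u$ below her current hazard. Let $T_i^0$ be her date of death if she is never treated.

Call a patient *robust* if her clock has no point before $H$. This has probability at least $e^{-\bar hH}$ and is independent of $X_i$.

Poisson tail bounds and a union bound over a grid of mesh $1/n$ give an event $\mathcal E$, of probability $1-O(n^{-q})$ for every $q$, with two properties:

- Every interval $I\subset[0,H]$ contains at most $2n|I|+\log^2n$ listings.
- If $|I|\ge n^{-1/2}$, the robust patients listed in $I$ satisfy $\sum X_iX_i^\top\succeq cn|I|\,\mathrm{Id}$.

**The schedule.** Take a hazard $g(t\mid x)$ with $|\log(g/\hat h)|\le1$, and let $S(t)=\mathbb E\exp\{-\int_0^tg(u\mid X)\,du\}$. Define the scheduled transplant date $a(e)$ and the scheduled wait $w(e)=a(e)-e$ by
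$$
\mu a'(e)=S(w(e)),\qquad a(0)=1.
$$
Since $w'=S(w)/\mu-1$, the wait moves monotonically from 1 toward $S^{-1}(\mu)$. Thus $w$ and $a'$ lie in $[c,C]$. Since $S$ is Lipschitz, Gronwall's inequality gives $|w'(e)|\asymp d:=|w'(0)|$ on $[0,H]$.

Write $a_i=a(E_i)$. We say that $h_0$ *fits the schedule* if, uniformly in $e$,
$$\mathbb P(T_i^0>a_i\mid E_i=e)=S(w(e))+O(n^{-1/2}).$$
In that case $Q(I)=\#\{i:a_i\in I,\ T_i^0>a_i\}$ is a Poisson process on $[1,a(H)]$. It has intensity $\nu+O(\sqrt n)$ and is independent of $D$.

**The frontier.** Let $\phi(s)$ be the largest $a_i$ among the patients transplanted by time $s$, or 1 if there are none. Patient $i$ is *passed* when $\phi$ first reaches $a_i$. Put
$$y(s)=\phi(s)-s,\qquad V=\sup_{1\le s\le H}|y(s)|\le C.$$
The *backlog* consists of the passed patients who are still waiting. Under a $K$-rule it has fewer than $K$ members. The total number $R$ of deaths in the backlog is therefore dominated by a Poisson variable of mean $\bar hHK$, so $\|R\|_{L^8}\le CK$.

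**Lemma 1.** *Suppose $h_0$ fits the schedule. Under any $K$-rule,*
$$\|V\|_{L^8}\le C(n^{-1/2}+K/n). \tag{3}$$
*If $K\le\sqrt n$ and $[s,s+\ell]\subset[1,H]$, then, with suprema over $s'\in[s,s+\ell]$,*
$$\Big\|\sup\big|\nu\{y(s')-y(s)\}-D(s,s']+Q(s,s']\big|\Big\|_{L^2}\le C(\ell\sqrt n+K+n^{1/3}), \tag{4}$$
$$\big\|\sup|y(s')-y(s)|\big\|_{L^2}\le C\{\sqrt{\ell/n}+(K+n^{1/3})/n\}. \tag{5}$$

Proof: Let
$$Z=\sup_u|D(1,u]-\nu(u-1)|+\sup_u|Q(1,u]-\nu(u-1)|.$$
Doob's inequality gives $\|Z\|_{L^8}\le C\sqrt n$.

Suppose that $\phi(s)>s$, and let $s_0=\sup\{u\le s:\phi(u)\le u\}$. A patient with $a_i\in(s_0,\phi(s)]$ is passed at a time in $[s_0,\min(a_i,s)]$. If $T_i^0>a_i$, she is alive at that time. She then receives an organ in $[s_0,s]$, is in the backlog at $s$, or dies in the backlog. Hence
$$Q(s_0,\phi(s)]\le D(s_0,s]+1+K+R,$$
and so $\nu y(s)\le2Z+1+K+R$.

Suppose instead that $\phi(s)<s$, and let $s_0=\sup\{u\le s:\phi(u)\ge u\}$. At any time $u\in(s_0,s]$, the patients listed in $(a^{-1}(u),u]$ are untreated. This interval has length at least $c$, so on $\mathcal E$ it contains a robust patient and no organ is lost. A recipient at time $u$ either was in the backlog at $s_0$ or satisfies $s_0<a_i\le\phi(u)<u<T_i^0$. Hence
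$$D(s_0,s]\le K+Q(s_0,\phi(s)],$$
and so $-\nu y(s)\le2Z+K$. This proves (3).

Now let $K\le\sqrt n$. By (3), $V$ is below any fixed small constant outside an event of probability $O(n^{-4})$. On $\mathcal E$, the argument just given then shows that no organ is ever lost.

The density of $T_i^0$ is at most $\bar h$. The same grid argument as for $\mathcal E$ therefore gives, outside an event of probability $O(n^{-4})$ and for all intervals $I$ and all $v\le C$,
$$
|Q(I)-\mathbb EQ(I)|\le\sqrt{n|I|}\log n+\log^2n,
$$
$$
\#\{i:a_i\in I,\ |T_i^0-a_i|\le v\}\le Cn|I|v+\log^2n .
$$
The exceptional events contribute $O(1)$ to (4), by Hölder's inequality.

Consider the number of patients passed alive during $(s,s']$. It differs from $D(s,s']$ by at most $K+R$. Each patient is passed within time $V$ of $a_i$, so it differs from $Q(\phi(s),\phi(s')]$ by at most $Cn(\ell+2V)V+\log^2n$. Moreover,
$$
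\big|Q(\phi(s),\phi(s')]-Q(s,s']-\nu\{y(s')-y(s)\}\big|\le C(\sqrt{nV}\log n+\log^2n+\sqrt nV).
$$
Add these errors and use (3) to obtain (4). Doob's inequality for $D$ and $Q$ then gives (5). ∎

## Appendix B: Proof of Proposition 1

Fix a $K$-rule and use the schedule for $g=\hat h$.

### An information bound for mixtures

Take finitely many boxes $B=(s_B,s_B']\times I_B$ with amplitudes $\kappa_B>0$, and put
$$f_\theta(s,u)=\sum_B\kappa_B\theta_B1_B(s,u).$$
Let the $\theta_B$ be independent with density $k(x)=\cos^2(\pi x/2)$ on $[-1,1]$. This density has Fisher information $\pi^2$. Suppose that patient $i$ has hazard
$$\hat h\exp\{\delta G_i(s)+f_\theta(s,a_i-s)\},$$
where $G_i$ is bounded and predictable from the data. Let $\bar P_\delta$ be the law of the data after averaging over $\theta$.

**Lemma 2.** *Let each $v_B$ be a bounded function of the data up to time $s_B$. Suppose that for all $\delta\in[0,\delta_0]$,*
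$$
\mathbb E\sum_i\int Y_i\Big\{G_i(s)-\sum_Bv_B1_B(s,a_i-s)\Big\}^2ds+\sum_B\frac{\mathbb Ev_B^2}{\kappa_B^2}\le\mathcal I, \tag{6}
$$
*where the expectations include $\theta$. Then $\mathrm{TV}(\bar P_0,\bar P_{\delta_0})\le C\delta_0\sqrt{\mathcal I}$.*

Proof: The arrivals and the rule do not depend on $(\delta,\theta)$. With $q_i=\delta G_i+f_\theta$, the likelihood ratio against $(\delta,\theta)=0$ is therefore (Andersen et al. 1993, Section II.7)
$$\mathcal L=\exp\sum_i\Big\{\int q_i\,dN_i-\int Y_i\hat h(e^{q_i}-1)\,ds\Big\}.$$
Its scores are $\sum_i\int G_i\,dM_i$ for $\delta$ and $\kappa_B\sum_i\int1_B\,dM_i$ for $\theta_B$. Define
$$
\Xi=\sum_i\int\Big(G_i-\sum_Bv_B1_B\Big)dM_i-\sum_B\frac{v_B}{\kappa_B}\frac{k'(\theta_B)}{k(\theta_B)} .
$$
Writing $\mathbf k(\theta)=\prod_Bk(\theta_B)$, we have
$$
\Xi\,\mathcal L\mathbf k=\partial_\delta(\mathcal L\mathbf k)-\sum_B\frac{v_B}{\kappa_B}\,\partial_{\theta_B}(\mathcal L\mathbf k).
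$$
For fixed data, each term of the last sum integrates to zero over $\theta$, because $k(\pm1)=0$. The $\delta$-derivative of the mixture density thus has $L^1$ norm at most $\mathbb E|\Xi|$.

The first integrand in $\Xi$ is predictable. By the martingale isometry, the second moment of that term is at most $\bar h$ times the first term of (6).

For the second term, take $B'\ne B$ with $s_{B'}\le s_B$. The parameter $\theta_B$ does not affect the data up to $s_B$, so it is independent of $(v_B,v_{B'},\theta_{B'})$. Since $k'/k$ has mean zero, the cross terms vanish. The second moment is therefore $\pi^2\sum_B\mathbb Ev_B^2/\kappa_B^2$.

Hence $\mathbb E|\Xi|\le C\sqrt{\mathcal I}$. Integrate over $\delta$. ∎

In each application, $\beta=(\delta,0,\ldots,0)$ and $\delta_0\le c\,\mathcal I^{-1/2}$, so the total variation is at most $1/4$. Any estimator then errs by more than $\delta_0/3$ with probability at least $3/8$ under one of the two mixtures. Hence $r_K\ge\delta_0/3$, provided the hazards belong to the class.

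### The terms $n^{-1/2}$ and $n^{-1/4}$

First take $h_0=\hat h$, $G_i=W_i$ and no boxes. Then $\mathcal I=Cn$, which gives the term $n^{-1/2}$.

For the remaining bounds take
$$
h_0(t\mid e,x)=\hat h(t\mid x)\exp\{f_\theta(s,a(e)-s)-\delta1(a(e)\le s)\},\qquad s=e+t, \tag{7}
$$
so that $G_i=W_i-1(a_i\le s)$. This vanishes for $s\le1$.

A living patient outside the backlog has $W_i(s)=1(a_i-s\le y(s-))$. On $\mathcal E$, for every threshold $u$ and every $s>1$, it follows that
$$
\sum_iY_i(s)\{W_i(s)-1(a_i-s\le u)\}^2\le K+Cn|y(s-)-u|+\log^2n. \tag{8}
$$
The complement of $\mathcal E$ contributes $O(1)$ to expectations.

With no boxes, (7) fits the schedule exactly, and it lies in $\mathcal G(\rho)$ when $\delta\le c\rho$. Use (8) with $u=0$, together with (3), to get $\mathcal I=C(\sqrt n+K)$. This gives the lower bound
$$c\min\{\rho,n^{-1/4},K^{-1/2}\}. \tag{9}$$
In steady state $a(e)=e+1$. Then (7) is a Cox hazard with $\eta_0=\hat\eta$ and $\lambda(t)=\hat\lambda(t)e^{-\delta1(t\ge1)}$, which proves (b).

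For (c), replace $1(t\ge1)$ by $\chi((t-1)/\xi)$, where $\xi=n^{-1/(2\sigma+1)}$. Here $\chi$ is smooth and nondecreasing, equal to 0 on $(-\infty,0]$ and to 1 on $[1,\infty)$. The Hölder constraint holds for $\delta\le c\xi^\sigma$, and the hazard still fits the schedule. The bound $\mathcal I$ increases by at most a constant factor plus $Cn\xi$. Since $(n\xi)^{-1/2}=\xi^\sigma$, part (c) follows.

### The term $n^{-1/6}$

If $\rho<n^{-1/4}$ or $K>\sqrt n$, then (9) already proves (a). Otherwise, put $m=\max(K,n^{1/3})$. Choose $J\ge0$ with $2^J\le\sqrt n/m<2^{J+1}$, and set $\xi_j=2^{-j}n^{-1/2}$. Then
$$m\le n\xi_J<2m,\qquad 4^J\le n/m^2\le m. \tag{10}$$

**The prior.** At level $j=1,\ldots,J$, cut $(1,H]$ into $4^j$ equal windows. Cut the $u$-axis into intervals $(l\xi_j,(l+1)\xi_j]$, $l\in\mathbb Z$. The level-$j$ boxes are the products that meet $|u|\le a(H)+1$. Give such a box the amplitude
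$$
\kappa_B=\epsilon\,2^{(j-J)/2}\{1+\sqrt n\operatorname{dist}(I_B,0)\}^{-2}.
$$
Each point lies in at most one box of each level, so
$$|f_\theta(s,u)|\le C\epsilon(1+\sqrt n|u|)^{-2}.$$
Along any patient's lifetime, $\int|f_\theta|\le C\epsilon n^{-1/2}$ and $\int f_\theta^2\le C\epsilon^2n^{-1/2}$.

The first bound shows that (7) fits the schedule for every $\theta$. The second gives $\|f_\theta\|_2\le C\epsilon n^{-1/4}$. For a small fixed $\epsilon$ and $\delta\le c\rho$, every hazard (7) therefore belongs to $\mathcal G(\rho)$.

**The coefficients $v_B$.** On each level-$j$ window, let $y_j$ be the value of $y$ at the start of the window, rounded down to a multiple of $\xi_j$. Set $y_0=0$, which agrees with $y(1)=0$. Both $y_j$ and $y_{j-1}$ are multiples of $\xi_j$, so
$$
1(u\le y_j(s))-1(u\le y_{j-1}(s))=\sum_{B\text{ at level }j}v_B1_B(s,u)
$$
with $v_B\in\{0,\pm1\}$ determined by time $s_B$. Summing over the levels gives
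$$
G_i(s)-\sum_Bv_B1_B(s,a_i-s)=W_i(s)-1(a_i-s\le y_J(s)).
$$

**The two terms of (6).** Lemma 1 applies for every $\theta$. By (5) and (10),
$$\|y(s)-y_J(s)\|_{L^2}\le C\xi_J,\qquad \|y_j(s)-y_{j-1}(s)\|_{L^2}\le C\xi_j .$$
By (8), the first term of (6) is at most $C(K+n\xi_J+\log^2n)\le Cm$.

In one level-$j$ window, the number of nonzero $v_B$ is $|y_j-y_{j-1}|/\xi_j$, which is bounded in $L^2$. Each of these boxes has
$$\kappa_B^{-2}\le C2^{J-j}(1+\sqrt nV)^4.$$
By Cauchy–Schwarz and (3), the second term of (6) is at most
$$C\sum_{j=1}^J4^j2^{J-j}\le C4^J\le Cm.$$

Thus $\mathcal I=Cm$, and we may take $\delta_0=c\min(\rho,m^{-1/2})$. This proves (a). ∎

## Appendix C: Proof of Proposition 2

### A common reduction

In each algorithm we check that, with high probability, the terms with negative weight do not depend on $b$. Every other term is $X_j$ times a nonincreasing function of $b^\top X_j$. For a treated death, that function has derivative at most $-c$.

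If these deaths satisfy $\sum X_jX_j^\top\succeq cm\,\mathrm{Id}$, then
$$(b-\beta)^\top\{U(\beta)-U(b)\}\ge cm\|b-\beta\|^2.$$
Since $\|U(\hat\beta)\|\le\|U(\beta)\|$, we obtain
$$\|\hat\beta-\beta\|\le C\|U(\beta)\|/m. \tag{11}$$

Suppose the looks have expected total length $O(m)$, with $m\to\infty$. Then martingale integrals over them with bounded predictable integrands are $O_P(\sqrt m)$. In particular, the sum over deaths above is within $O_P(\sqrt m)$ of its compensator. It therefore suffices to verify the following condition.

**Exposure condition.** The treated time of robust patients in looks with positive weight, weighted by $X_jX_j^\top$, is at least $cm\,\mathrm{Id}$.

Choose $\epsilon_0<(H-1)/2$ so that $2\mu\epsilon_0n$ is less than half the number of robust listings in $[0,1]$ guaranteed by $\mathcal E$. With probability tending to one, at least $cn$ patients are then waiting throughout $[1,1+\epsilon_0]$.

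### Algorithm 1

Take $m=n$. For small $\epsilon$, all robust patients listed in $[0,\epsilon]$ are transplanted before $(1+H)/2$ with probability tending to one. This gives the exposure condition. The martingale part of $U(\beta)$ is $O_P(\sqrt n)$. The compensator has expected norm at most
$$C\,\mathbb E\sum_i\int Y_i|h_0-\hat h|\,ds\le Cn\rho.$$
Apply (11).

### Algorithm 2

Use the schedule for $g=h_0$, with $\Delta_0$ so small that $a(2\Delta_0)<(1+H)/2$. We write "with high probability" for a probability that the choice of constants makes as close to one as needed.

**Three facts about $\omega$.** At the passing time $s=e+\omega(e)$ we have $y(s-)\le w(e)-\omega(e)\le y(s)$. Lemma 1 with $K=1$ therefore gives the following on $[0,2\Delta_0]$.

1. We have $|\omega-w|\le V=O_P(n^{-1/2})$.
2. On a fixed interval of length $\ell$, the oscillation of $\omega-w$ exceeds $x\sqrt{\ell/n}$ with probability at most $Cx^{-2}+o(1)$.
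3. With $C$ independent of $\Delta_0$,
$$\mathbb P\big(|\omega(\Delta_0)-1|\le3\Delta_0^{3/4}n^{-1/2}\big)\le C\Delta_0^{1/4}+o(1).$$

To prove the third fact, use (5) to replace $w(\Delta_0)-\omega(\Delta_0)$ by $y(a(\Delta_0))$, at a cost of $o_P(n^{-1/2})$. By (4), $\nu y(a(\Delta_0))$ equals $(D-Q)(1,a(\Delta_0)]$ plus an error of $L^2$ norm $C(\Delta_0\sqrt n+n^{1/3})$. This error exceeds $\Delta_0^{3/4}\sqrt n$ with probability at most $C\Delta_0^{1/2}+o(1)$.

The donor count is independent of $Q$, and its atoms are at most $C(n\Delta_0)^{-1/2}$. It therefore puts mass at most $C\Delta_0^{1/4}$ on any interval of length $C\Delta_0^{3/4}\sqrt n$. This proves the third fact.

**A separated scale exists.** Recall that $w$ is monotone, with $c_1de\le|w(e)-1|\le C_1de$. Choose $\Delta_0$ small, then a threshold $d_0$ large, and then $\epsilon$ small.

Suppose $d\sqrt n\ge d_0$. The ratio $c_1d\Delta/\gamma$ changes by a factor of four between scales. It exceeds 3 at $\Delta_0$ and tends to zero at the smallest scale. Some scale therefore has $3\le c_1d\Delta/\gamma<12$.

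At that scale $n\gamma^2\ge c_1d_0\Delta_0^{7/4}/12$, so $V<\gamma/2$ with high probability. Also $|w-1|\le\gamma/2$ on $I_1$ and $|w-1|\ge3\gamma$ on $I_2$. By fact 1, the scale is separated.

Suppose $d\sqrt n<d_0$, and take $\Delta=\Delta_0$. By fact 3, $|\omega(\Delta_0)-1|>3\gamma$ with high probability. On each block, $w$ oscillates by at most $Cd_0\epsilon/\sqrt n$. By fact 2, $\omega$ then oscillates by less than $\gamma$ on each block with high probability. So $\Delta_0$ is separated.

**Only boundedly many scales can be selected.** Work on the high-probability event $V\le Cn^{-1/2}$, where also $V\le C\gamma$. Separation implies
$$c_1d\epsilon\Delta\le\gamma+V,\qquad 2\gamma\le2C_1d\Delta+V.$$
Multiplying by $\Delta\sqrt n$ gives $d\sqrt n\Delta^2\le C$ and $d\sqrt n\Delta^2+\Delta\ge c$. Thus
$$\Delta\asymp(1+d\sqrt n)^{-1/2}.$$
This confines $\Delta$ to a deterministic set of bounded size. For each separated scale, $\gamma\le Cn^{-1/4}$ and $|\omega-1|\le C\gamma$ on both blocks. By a union bound, it is enough to analyze one fixed scale and sign.

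**The error at one scale.** Take $m=\sqrt n\asymp n\Delta\gamma$. The exposure condition follows from $\mathcal E$, and the martingale part of $U(\beta)$ is $O_P(n^{1/4})$. The compensator is
$$\sum_iz_iX_i\int_{\text{band}}Y_i(E_i+t)\,h_0(t\mid X_i)\,dt .$$
Replace $Y_i(E_i+t)$ by $1(T_i^0\ge E_i+t)$. A term changes only if the patient's clock has a point at an age within $C\gamma$ of 1. There are $O_P(\sqrt n)$ such patients, and each term changes by at most $C\gamma$. The total change is $O_P(n^{1/4})$.

After the replacement, the two blocks give independent compound Poisson sums with the same law, because $h_0$ does not depend on the listing date. Their difference is $O_P(\gamma\sqrt{n\Delta})=O_P(n^{1/4})$. Now (11) gives the error $O_P(n^{-1/4})$.

### Algorithm 3

There are order $n^{1/3}$ windows. Each contains $L$ looks of length $\sqrt L/\nu$, with total length of order one. Take $m=n^{1/3}$ and $C_*=14\bar h/\mu$.

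By Donsker's theorem, the probabilities of a glut and of a drought have positive limits. The weights $z_k$ are thus bounded. They have mean zero and are independent of the history up to $s_k$.

In a glut, every living patient is treated throughout her look. The number of deaths among the first $2L$ patients during a window is dominated by a Poisson variable of mean
$$6\bar hL^2/\nu\le C_*\sqrt L/2.$$
With probability tending to one, it is at most $C_*\sqrt L$ in every window. Every look in a drought is then untreated.

On $\mathcal E$, the $L$ patients selected in a window span a listing interval of length at least $L/(3n)$. Under FCFS they include every robust patient in that interval. A positive fraction of the windows are gluts with probability tending to one, so the exposure condition holds.

Add the entire donor process to the initial $\sigma$-field. The $M_i$ remain martingales and the weights become predictable. The martingale part of $U(\beta)$ is therefore $O_P(n^{1/6})$.

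In the compensator, replace $Y_i$ by 1. In expectation, $O(n^{1/3})$ selected patients die in each window, and each changes the sum by $O(n^{-2/3})$. The total expected change is $O(1)$.

What remains is $\sum_kz_kF_k$, where $F_k$ is the sum of $X_i\int_{\text{look}}h_0$ over the looks in window $k$. Each $F_k$ is bounded and determined by the history up to $s_k$. In the original filtration, the terms $z_kF_k$ are martingale differences, so their sum is $O_P(n^{1/6})$. Now (11) gives the error $O_P(n^{-1/6})$.

### Algorithm 4

Take $m=K$. Positions never increase, so each patient is enrolled at most once.

After tails, a patient can be transplanted only when all $K-2$ patients ahead of her have left. During her look, such departures are dominated by a Poisson variable of mean $\nu\gamma+\bar hK\gamma$, which is at most $K/4$ for small $\epsilon$. Since $K\ge n^{1/3}$, a union bound shows that all tails looks are untreated with probability tending to one.

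For a heads look, the scalar factor in $U$ is $1/\vartheta_i$ if the patient dies and $-(e^{\vartheta_i\hat\Gamma_i}-1)/\vartheta_i$ otherwise. Both decrease in $\vartheta_i$, as the common reduction requires.

**Exposure.** Consider the patients who occupy one of the first $K$ positions during $[1,1+\epsilon_0]$. Their number is $K$, plus the number of donors, plus the number of deaths in those positions. Each donor enrolls a distinct patient, so with probability tending to one at most $CK$ of them are not enrolled.

These patients include every robust patient in an initial listing interval of length at least $c$. For small $\epsilon$, the enrolled robust patients therefore satisfy $\sum X_iX_i^\top\succeq cn\,\mathrm{Id}$. Each coin is independent of the clocks and of the past. Restricting to heads thus halves this matrix, up to $O_P(\sqrt n)$. Multiplying by $\gamma$ gives the exposure condition.

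**The estimating function.** Let $\Gamma_i(s)$ be the integral of $h_0$ from enrollment to $s$. Write $\Gamma_i$ for its value at the end of the look, and put $\zeta_i=\Gamma_i-\hat\Gamma_i$. At $b=\beta$, when treatment is constant during the look, integration by parts gives
$$(1-N_i^*)e^{\vartheta_i\Gamma_i}=1-\int_{\text{look}}e^{\vartheta_i\Gamma_i(s)}\,dM_i(s).$$
Consequently,
$$
\frac{1-(1-N_i^*)e^{\vartheta_i\hat\Gamma_i}}{\vartheta_i}
=\zeta_i+O(\zeta_i^2)+\frac{e^{-\vartheta_i\zeta_i}}{\vartheta_i}\int_{\text{look}}e^{\vartheta_i\Gamma_i(s)}\,dM_i(s).
$$

The stochastic integrals contribute $O_P(\sqrt K)$ to $U(\beta)$. Each $X_i\zeta_i$ is determined before its coin is tossed, so
$$\sum_iz_iX_i\zeta_i=O_P(\gamma\sqrt n)=O_P(\sqrt K).$$
Finally, $|\zeta_i|\le C\gamma$, and Cauchy–Schwarz gives $\zeta_i^2\le\gamma\int_{E_i}^H(h_0-\hat h)^2\,ds$. Hence
$$\mathbb E\sum_i\zeta_i^2\le Cn\gamma\min(\gamma,\rho^2).$$
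By (11), the error is $O_P(K^{-1/2}+\min\{K/n,\rho^2\})$. This completes the proof. ∎
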